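\documentclass{article}

\usepackage{cmll}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\lo}{\multimap}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\ext}[1]{\|#1\|}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\tn}{\mathsf{n}}
\newcommand{\tk}{\mathsf{k}}
\newcommand{\tH}{\mathsf{h}}
\newcommand{\RSBIAT}{\ensuremath{\mathsf{RSBIAT}}}
\newcommand{\ILL}{\ensuremath{\mathsf{ILL}}}
\newcommand{\IMLL}{\ensuremath{\mathsf{IMLL}}}
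\newcommand{\MELL}{\ensuremath{\mathsf{MELL}}}

\begin{document}

\title{Reuse makes the implicational fragment of resource-sensitive ``bringing-it-about'' undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the cost of reusing artefacts in the
resource-sensitive logic of bringing-it-about of Porello and Troquard.
Reuse is the rule of contraction for a modality $\E$. We show that with
this rule, provability in the calculus with cut is undecidable already
for sequents built from linear implication and one modality, nested at
most twice. The additive conjunction does not occur in these sequents.
It enters their proofs through the rule that combines $\E A$ and $\E B$
into $\E(A\with B)$. The same argument shows that intuitionistic Linear
Logic with the axiom ${!A}\with{!B}\lo{!(A\with B)}$ has an undecidable
$(\lo,!)$-fragment. We then let each agent have or lack each of the two
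rules, and classify provability for sequents without additives. It is
NP-complete if no agent has contraction, and undecidable if some agent
has both rules. In the remaining case it is Ackermann-hard and Turing
reducible to multiplicative exponential Linear Logic, hence decidable by
a recent theorem of Bizi\`ere, Leroux and Sutre.
\end{abstract}

\section{Introduction}

Logics of agency describe what agents bring about, and Linear
Logic~\cite{Girard} describes how resources are consumed. Porello and
Troquard~\cite{PT} combine the two in the logic \RSBIAT, where $\E_aA$
says that the agent $a$ brings about the resource $A$. The modalities are
non-normal. They respect equivalence, but they are not monotone. An
artefact is treated as an agent that brings about its function, so that
$\E_s(S\otimes F\lo T)$ describes a screwdriver $s$ that turns a screw and
a force into a tightened screw.

In \RSBIAT, such a screwdriver works once. Porello and Troquard therefore
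consider a rule of \emph{reuse} \cite[Section~7.6]{PT}, shown on the left
below. They warn that it compromises the termination of proof search, and
they leave its effect on decidability undetermined. The rule on the right
is one of their principles for combining actions.
\[
\frac{\Gamma,\E_sA,\E_sA\vdash C}{\Gamma,\E_sA\vdash C}\;(\mathrm{c})
\qquad\qquad
\frac{\Gamma\vdash\E_sA\qquad\Gamma\vdash\E_sB}{\Gamma\vdash\E_s(A\with B)}\;(\E{\with})
\]

One expects the full language with reuse to be undecidable, because
contraction and the additives suffice to simulate counter
machines~\cite{LMSS}, even without weakening~\cite{SuzukiSano}. The
natural way out is to avoid the additives. The Horn fragment of Linear
Logic with exponentials corresponds to Petri nets~\cite{Kanovich95}.
Moreover, Bizi\`ere, Leroux and Sutre~\cite{BLS} prove in a recent preprint
that reachability in branching vector addition systems is decidable, and
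this gives the decidability of the whole multiplicative exponential
fragment \MELL~\cite{dGGS}. The earlier results known to us on the
undecidability of propositional modal Linear Logics without additives
need either a non-commutative base, as in the work of Kanovich, Kuznetsov
and Scedrov~\cite{KKS}, or several modalities. The closest is Chaudhuri's
theorem~\cite{Chaudhuri}, which uses three subexponentials. One might thus
hope that reuse is decidable as long as environments, functions and goals
are written without $\with$.

\medskip
We show that this fails with one modality and linear implication alone.
The reason is that (c) and the principle of success $\E_sA\lo A$ give
$\E_s(A\with B)\vdash A\otimes B$. By $(\E{\with})$ and cut, we obtain the
derived rule
\[
\frac{\Gamma\vdash\E_sA\qquad\Gamma\vdash\E_sB}{\Gamma\vdash A\otimes B}
\]
which copies an arbitrary context and mentions no additive connective.

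We also show that the meeting of the two rules in one agent is exactly
what causes undecidability. Let each agent have or lack (c), and have or
lack $(\E{\with})$, while keeping the other rules of \RSBIAT. For sequents
without $\with$, provability is then:
\begin{itemize}
\item NP-complete, if no agent has (c);
\item Ackermann-hard and Turing reducible to \MELL, hence decidable
  by~\cite{BLS}, if some agent has (c) but none has both rules;
\item undecidable, if some agent has both rules.
\end{itemize}
Throughout, a fragment restricts the sequent to be proved. Its proofs may
use cut and the full language. The decidability in the second item is the
only result that depends on~\cite{BLS}.

The lower bound also applies to the exponential of Linear Logic. That
logic proves ${!(A\with B)}\lo{!A}\with{!B}$. We show that adding the
converse to the intuitionistic calculus makes its $(\lo,!)$-fragment
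undecidable.

\medskip\noindent\textbf{Outline.}~
Section~\ref{sec:logics} defines the logics and their models, and states
the classification. Section~\ref{sec:undec} proves undecidability.
Section~\ref{sec:dec} treats the case where no agent has both rules, and
Section~\ref{sec:np} the case without reuse. In Section~\ref{sec:app}, we
draw the consequences for the modelling of artefacts.

\section{\RSBIAT\ with reuse and its Kripke resource models}
\label{sec:logics}

Fix a finite non-empty set $\Ag$ of agents and a countably infinite set
of atoms, with a designated atom $\bot$. The language is given by:
\[
A::=\one\mid p\mid A\otimes A\mid A\with A\mid A\lo A\mid\E_aA
\]
where $p$ is an atom and $a\in\Ag$. A formula is \emph{multiplicative} if
it does not contain $\with$. It is \emph{implicational} if it contains
none of $\with$, $\otimes$, $\one$. Its \emph{modal depth} is the maximal
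nesting of its modalities. A sequent $\Gamma\vdash C$ has a finite
multiset of formulas on the left. We write \ILL\ for the usual
intuitionistic linear rules for $\one,\otimes,\with,\lo$, including the
identity axiom and cut.

\begin{table}[h]
\[
\begin{array}{c@{\qquad}c}
\dfrac{A\vdash B\qquad B\vdash A}{\E_aA\vdash\E_aB}\;(\mathrm{re})
&
\dfrac{\Gamma,A\vdash C}{\Gamma,\E_aA\vdash C}\;(\mathrm{refl})
\\[4ex]
\dfrac{\vdash A}{\E_aA\vdash\bot}\;({\sim}\mathrm{nec})
&
\dfrac{\Gamma\vdash\E_aA\qquad\Delta\vdash\E_aB}{\Gamma,\Delta\vdash\E_a(A\otimes B)}\;(\E{\otimes})
\\[4ex]
\dfrac{\Gamma,\E_aA,\E_aA\vdash C}{\Gamma,\E_aA\vdash C}\;(\mathrm{c})
&
\dfrac{\Gamma\vdash\E_aA\qquad\Gamma\vdash\E_aB}{\Gamma\vdash\E_a(A\with B)}\;(\E{\with})
\end{array}
\]
\caption{The modal rules, from \cite{PT}\label{tab:rules}}
\end{table}

\begin{definition}
Let $\RR,\WW\subseteq\Ag$. The calculus $\LL(\RR,\WW)$ extends \ILL\ with
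the first four rules of Table~\ref{tab:rules} for every agent, with
$(\mathrm{c})$ for $a\in\RR$, and with $(\E{\with})$ for $a\in\WW$.
\end{definition}

Thus \RSBIAT\ is $\LL(\emptyset,\Ag)$, and its extension with a reusable
artefact $s$ is $\LL(\{s\},\Ag)$. We shall prove the following.

\begin{theorem}[Classification]\label{thm:main}
Provability of multiplicative sequents in $\LL(\RR,\WW)$ is:
\begin{enumerate}
\item NP-complete, if $\RR=\emptyset$;
\item Ackermann-hard and Turing reducible to provability in intuitionistic
  \MELL, hence decidable by \cite{BLS}, if $\RR\neq\emptyset$ and
  $\RR\cap\WW=\emptyset$;
\item $\Sigma^0_1$-complete, if $\RR\cap\WW\neq\emptyset$. This holds
  already for implicational sequents with one modality and modal depth at
  most two.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not use the cut elimination theorem stated for \RSBIAT\ in
\cite{PT}, which does not hold for the rules as formulated. The sequent
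$\E_ap,\E_aq\vdash\E_a((p\otimes q)\otimes\one)$ follows from
$(\E{\otimes})$, $(\mathrm{re})$ and cut. Read upwards, a cut-free proof
would consist of some uses of $(\mathrm{refl})$ and then $(\E{\otimes})$.
It would need a cut-free proof of $\Delta\vdash\E_a\one$ with $\Delta$
drawn from $p,q,\E_ap,\E_aq$, and there is none.
\end{remark}

\medskip\noindent\textbf{Notations.}~
Implication associates to the right. We write $\Gamma^*$ for the tensor of
the members of $\Gamma$, with $\emptyset^*=\one$. Two formulas are
\emph{equivalent} in a calculus if each is provable from the other. The
unit vectors of $\Nat^d$ are $\eps_1,\dots,\eps_d$, and $|u|$ is the sum
of the entries of $u$.

\medskip\noindent\textbf{Models.}~
We use the semantics of~\cite{PT}, with one more condition for (c). A
\emph{frame} $(M,e,\circ,\geq)$ is a commutative monoid with a preorder
that is \emph{bifunctorial}: $m\geq n$ implies $m\circ m'\geq n\circ m'$.
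Let $\up n=\{m\mid m\geq n\}$, and let $X\cdot Y$ be the upward closure of
$\{m\circ n\mid m\in X,\ n\in Y\}$. A \emph{model} adds an upward closed
set $V(p)$ for each atom, and functions
$N_a:M\to\mathcal{P}(\mathcal{P}(M))$ that are \emph{hereditary}:
$m\geq n$ implies $N_a(m)\supseteq N_a(n)$. Formulas denote upward closed
sets:
\begin{gather*}
\ext{p}=V(p),\qquad \ext{\one}=\up e,\qquad
\ext{\E_aA}=\{m\mid\ext{A}\in N_a(m)\},\\
\ext{A\otimes B}=\ext{A}\cdot\ext{B},\qquad
\ext{A\with B}=\ext{A}\cap\ext{B},\\
\ext{A\lo B}=\{m\mid m\circ n\in\ext{B}\text{ for all }n\in\ext{A}\}.
\end{gather*}
We write $m\models A$ for $m\in\ext{A}$. A formula $A$ is \emph{true} if
$e\models A$, and a sequent $\Gamma\vdash C$ \emph{holds} if
$\ext{\Gamma^*}\subseteq\ext{C}$. We will often use two consequences of
bifunctoriality. First, $\up m\cdot\up n=\up(m\circ n)$. Second, if
$\ext{A}=\up n$, then $m\models A\lo B$ iff $m\circ n\models B$.

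\begin{definition}
An \emph{$(\RR,\WW)$-model} is a model that satisfies
\eqref{c:nec}--\eqref{c:tensor} for all agents, \eqref{c:c} for $a\in\RR$,
and \eqref{c:with} for $a\in\WW$:
\begin{align}
&\text{if } X\in N_a(m)\text{ and }e\in X,\text{ then } m\in V(\bot);\label{c:nec}\\
&\text{if } X\in N_a(m),\text{ then } m\in X;\label{c:refl}\\
&\text{if } X\in N_a(m)\text{ and }Y\in N_a(n),\text{ then } X\cdot Y\in N_a(m\circ n);\label{c:tensor}\\
&\text{if } X\in N_a(m),\text{ then } X\in N_a(n)\text{ for some $n$ with }m\geq n\circ n;\label{c:c}\\
&\text{if } X,Y\in N_a(m),\text{ then } X\cap Y\in N_a(m).\label{c:with}
\end{align}
\end{definition}

\begin{prop}[Soundness]
A sequent provable in $\LL(\RR,\WW)$ holds in every $(\RR,\WW)$-model.
\end{prop}
\begin{proof}
Each rule preserves the property of holding in a fixed model. For \ILL\
and (re), this is so in all models, by the clauses above.
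Condition~\eqref{c:nec} gives $\ext{\E_aA}\subseteq V(\bot)$ when $A$ is
true. Conditions \eqref{c:refl}--\eqref{c:with} give, in order, the
sequents $\E_aA\vdash A$; \ $\E_aA,\E_aB\vdash\E_a(A\otimes B)$; \
$\E_aA\vdash\E_aA\otimes\E_aA$; \ and
$\E_aA\with\E_aB\vdash\E_a(A\with B)$. The four corresponding rules follow.
\end{proof}

For the lower bounds, we interpret the modalities by a submonoid of
idempotents, as is done for the exponential in phase
semantics~\cite{Lafont97}. This also validates \emph{weakening} and
\emph{promotion}:
\[
\frac{\Gamma\vdash C}{\Gamma,\E_aA\vdash C}
\qquad\qquad
\frac{\E_aA_1,\dots,\E_aA_r\vdash C}{\E_aA_1,\dots,\E_aA_r\vdash\E_aC}
\]

\begin{definition}
Let $K$ be a submonoid of a frame, with $c\circ c=c$ and $c\geq e$ for all
$c\in K$. A model on this frame is \emph{based on $K$} if $V(\bot)=M$ and,
for every agent $a$,
\[
N_a(m)=\{X\mid X\text{ is upward closed, and }m\geq c\text{ for some }c\in K\cap X\}.
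\]
\end{definition}

\begin{lemma}\label{lem:K}
A model based on $K$ is an $(\Ag,\emptyset)$-model, and weakening and
promotion are sound in it. If below every $m\geq e$ there is a greatest
element of $K$, then it is an $(\Ag,\Ag)$-model.
\end{lemma}
\begin{proof}
Heredity, \eqref{c:nec} and \eqref{c:refl} are immediate.
Condition~\eqref{c:tensor} holds because $K$ is closed under $\circ$. For
\eqref{c:c}, take $n=c$. The set $\ext{\E_aA}$ is the upward closure of
$K\cap\ext{A}$. It is included in $\up e$, which gives weakening. The
antecedent of a promotion denotes the upward closure of a subset of $K$.
If that subset lies in $\ext{C}$, it lies in $\ext{\E_aC}$, which gives
promotion. Finally, if $X,Y\in N_a(m)$, then $m\geq e$, and a greatest
element of $K$ below $m$ belongs to $X\cap Y$.
\end{proof}

\section{Reuse with additive combination and undecidability}
\label{sec:undec}

In this section, we fix an agent $s$ and write $\E$ for $\E_s$. In an
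antecedent, $x^n$ stands for $n$ copies of the atom $x$.

\begin{theorem}[Undecidability]\label{thm:undec}
Let $Z\subseteq\Nat$ be recursively enumerable. There are atoms $k,x,q$
and a finite multiset $\Pi$ of implicational formulas, with $\E$ as their
only modality and of modal depth at most two, such that for every $n$:
\begin{enumerate}
\item if $n\in Z$, then $\Pi,k,x^n\vdash q$ is provable in \ILL\ with the
  rules $(\mathrm{refl})$, $(\mathrm{c})$ and $(\E{\with})$ for $s$;
\item if $n\notin Z$, then $\Pi,k,x^n\vdash q$ is not provable in
  $\LL(\Ag,\Ag)$, even if weakening and promotion are added for all the
  modalities.
\end{enumerate}
\end{theorem}

The proof has three steps. We first obtain a reusable choice among finitely
many functions from an implicational context (Lemma~\ref{lem:box}). We
then simulate a counter machine that can fork (Lemma~\ref{lem:sim}). A
fork is simulated by the derived rule of the introduction, and the danger
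is that its conclusion $A\otimes B$ can also be proved by dividing the
counters between $A$ and $B$. A linear token $k$ prevents this. The third
step verifies that it does, by building a model (Lemma~\ref{lem:faith}).

\begin{definition}
The \emph{toolbox} $\Pi(A_1,\dots,A_r)$, for $r\geq1$, consists of the $2r$
formulas
\[
\E A_j\qquad\text{and}\qquad F_j=\E A_1\lo\cdots\lo\E A_r\lo\E A_j
\qquad(1\leq j\leq r).
\]
\end{definition}

\begin{lemma}\label{lem:box}
Let $\Pi=\Pi(A_1,\dots,A_r)$.
\begin{enumerate}
\item $\Pi\vdash\E(A_1\with\cdots\with A_r)$ is provable in \ILL\ with
  $(\mathrm{c})$ and $(\E{\with})$.
\item If $A_1,\dots,A_r$ are true in a model based on some $K$, then so are
  all members of $\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\Delta=\E A_1,\dots,\E A_r$. By $\lo$L, we have
$\Delta,F_i\vdash\E A_i$ for every $i$. From $\Delta,\Sigma\vdash C$ we can
infer $\Delta,F_i,\Sigma\vdash C$: cut $\Delta,F_i\vdash\E A_i$ against the
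occurrence of $\E A_i$ in $\Delta$, and contract the other members of
$\Delta$, which now occur twice. Start from $\Delta,F_j\vdash\E A_j$ and do
this for each $i\neq j$. We obtain $\Pi\vdash\E A_j$, for every $j$. Now
apply $(\E{\with})$ $r-1$ times.

2. The formula $\E A_j$ is true by promotion, and $F_j$ is true by
weakening.
\end{proof}

\medskip\noindent\textbf{Machines.}~
We use the and-branching machines of Lincoln, Mitchell, Scedrov and
Shankar~\cite{LMSS}. A machine has $d$ counters, finitely many states, and
finitely many instructions of the four kinds in Table~\ref{tab:machine}.
The sets $\Acc_q\subseteq\Nat^d$ of vectors \emph{accepted from $q$} are
the least sets that satisfy the condition in the middle column for every
instruction.

\begin{table}[h]
\[
\begin{array}{l|l|l}
\text{Instruction}&\text{Condition}&\text{Formula}\\\hline
\mathrm{stop}(q)&0\in\Acc_q&k\lo q\\
\mathrm{inc}(q,i,q')&v+\eps_i\in\Acc_{q'}\Rightarrow v\in\Acc_q&(x_i\lo q')\lo q\\
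\mathrm{dec}(q,i,q')&v\in\Acc_{q'}\Rightarrow v+\eps_i\in\Acc_q&q'\lo x_i\lo q\\
\mathrm{fork}(q,q',q'')&\Acc_{q'}\cap\Acc_{q''}\subseteq\Acc_q&\hat q'\lo\hat q''\lo q
\end{array}
\]
\caption{Instructions and their formulas\label{tab:machine}}
\end{table}

For every recursively enumerable $Z$, there is a machine with a state $q_0$
such that $n\in Z$ iff $n\eps_1\in\Acc_{q_0}$. Indeed, take a Minsky
machine that reaches its halting state $q_f$, with all counters empty,
exactly on the inputs in $Z$. Add $\mathrm{stop}(q_f)$. Following
\cite{LMSS}, replace each transition from $q$ to $q'$ that tests counter
$i$ for zero by $\mathrm{fork}(q,q',z_i)$. The new state $z_i$ has the
instructions $\mathrm{stop}(z_i)$ and $\mathrm{dec}(z_i,j,z_i)$ for
$j\neq i$, so that $\Acc_{z_i}=\{v\mid v_i=0\}$.

Fix a machine. Take distinct atoms $k,x_1,\dots,x_d$, and $q,\hat q$ for
each state $q$, all different from $\bot$. Let $A_1,\dots,A_r$ list the
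formulas of its instructions and, for each state $q$, the formula
\[
H_q=(k\lo q)\lo k\lo\E\hat q .
\]
Let $\Pi=\Pi(A_1,\dots,A_r)$. It is implicational and has modal depth two.
For $v\in\Nat^d$, we write $x^v$ for $x_1^{v_1},\dots,x_d^{v_d}$. Keeping
the state in the goal and the counters in the context is an idea we take
from Larchey-Wendling and Galmiche~\cite{LG}, who use $\with$ for zero
tests.

\begin{lemma}\label{lem:sim}
If $v\in\Acc_q$, then $\Pi,k,x^v\vdash q$ is provable in \ILL\ with
$(\mathrm{refl})$, $(\mathrm{c})$ and $(\E{\with})$.
\end{lemma}
\begin{proof}
Let $P=\E(A_1\with\cdots\with A_r)$. By Lemma~\ref{lem:box} and cut, it
suffices to prove $P,k,x^v\vdash q$. By $\with$L and (refl), any $A_j$ in an
antecedent can be replaced by $P$. Hence, by (c), an antecedent that
contains $P$ can \emph{absorb} an occurrence of $A_j$. We proceed by
induction on the definition of acceptance.

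\emph{Stop.} We have $k\lo q,\,k\vdash q$, and so $P,k\vdash q$.

\emph{Increment.} From $P,k,x^v,x_i\vdash q'$ we get
$P,k,x^v\vdash x_i\lo q'$. Then $\lo$L gives
$P,k,x^v,(x_i\lo q')\lo q\vdash q$, and we absorb the last formula.

\emph{Decrement.} From $P,k,x^v\vdash q'$ we get
$P,k,x^v,x_i,\,q'\lo x_i\lo q\vdash q$, and we absorb the last formula.

\emph{Fork.} From $P,k,x^v\vdash q'$ we get $P,x^v\vdash k\lo q'$, and then
$P,k,x^v,H_{q'}\vdash\E\hat q'$. We absorb $H_{q'}$. We do the same for
$q''$, and apply $(\E{\with})$ to obtain
\[
P,k,x^v\vdash\E(\hat q'\with\hat q'').
\]
On the other hand, from
$\hat q',\,\hat q'',\,\hat q'\lo\hat q''\lo q\vdash q$, the rules
$\with$L, (refl) and (c) give
\[
\E(\hat q'\with\hat q''),\ \hat q'\lo\hat q''\lo q\vdash q .
\]
We cut the two sequents and absorb the formula of the fork.
\end{proof}

For the converse we exhibit a model, following Lafont's method for proving
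that an encoding is faithful~\cite{Lafont96}.

\begin{lemma}\label{lem:faith}
There is an $(\Ag,\Ag)$-model, based on some $K$, in which
$\Pi,k,x^v\vdash q$ holds only if $v\in\Acc_q$.
\end{lemma}
\begin{proof}
\emph{1. The monoid.} The \emph{tags} are $\tn$, $\tk$, and $\tH_v$ for
$v\in\Nat^d$. The worlds are the pairs $(t,u)$ of a tag and a vector
$u\in\Nat^d$, and one more world $\infty$. Informally, $(\tn,u)$ holds the
counters $u$, and $(\tk,u)$ holds the token as well. In $(\tH_v,u)$, the
token and some further counters $v$ have been exchanged for a reusable
record of $v$.

Tags have a partial product: $\tn$ is neutral, $\tH_v\tH_v=\tH_v$, and all
other products are undefined. Let $(t,u)\circ(t',u')=(tt',u+u')$ when $tt'$
is defined, and let every other product of worlds be $\infty$. However it
is bracketed, a product of several tags is defined iff deleting the
occurrences of $\tn$ leaves nothing, or a single $\tk$, or copies of a
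single $\tH_v$. Hence $\circ$ is associative. It is commutative, with unit
$e=(\tn,0)$.

\emph{2. The order.} Let $\geq$ be the reflexive and transitive closure of
\[
\infty\geq m,\qquad(\tk,v+u)\geq(\tH_v,u),\qquad(\tH_v,u)\geq(\tn,u),
\]
for all worlds $m$ and vectors $u,v$. For bifunctoriality, multiply one of
these inequalities by a world $m'$. If $m'$ has tag $\tn$, we obtain an
inequality of the same form. Otherwise the left side becomes $\infty$,
except for the third inequality with $m'=(\tH_v,u')$. In that case both
sides become $(\tH_v,u+u')$.

\emph{3. The modalities.} Let
$K=\{e,\infty\}\cup\{(\tH_v,0)\mid v\in\Nat^d\}$. This is a submonoid of
idempotents above $e$. The worlds above $e$ are those of $K$ and the worlds
$(\tk,v)$. The elements of $K$ below $(\tk,v)$ are $e$ and $(\tH_v,0)$, and
the latter is the greater. By Lemma~\ref{lem:K}, any model based on $K$ is
an $(\Ag,\Ag)$-model.

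\emph{4. The valuation.} Say that $(\tk,u)$ has \emph{content} $u$, and that
$(\tH_v,u)$ has content $v+u$. The other worlds have no content. Let
\begin{align*}
V(k)&=\up(\tk,0),&
V(q)&=\{\infty\}\cup\{m\mid m\text{ has a content in }\Acc_q\},\\
V(x_i)&=\up(\tn,\eps_i),&
V(\hat q)&=\{\infty\}\cup\{(\tk,v),(\tH_v,0)\mid v\in\Acc_q\},
\end{align*}
and let all other atoms denote $M$. These sets are upward closed.

\emph{5. Every $A_j$ is true.}
\begin{itemize}
\item For $\mathrm{stop}(q)$, we have $(\tk,0)\in V(q)$.
\item For $\mathrm{inc}(q,i,q')$, let $m\models x_i\lo q'$, that is,
  $m\circ(\tn,\eps_i)\in V(q')$. Then $m=\infty$, or $m$ has a content $v$
  with $v+\eps_i\in\Acc_{q'}$. So $m\in V(q)$.
\item For $\mathrm{dec}(q,i,q')$, let $m\in V(q')$. Then
  $m\circ(\tn,\eps_i)$ is $\infty$, or has a content $v+\eps_i$ with
  $v\in\Acc_{q'}$. So it belongs to $V(q)$.
\item For $\mathrm{fork}(q,q',q'')$, let $m'\in V(\hat q')$ and
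  $m''\in V(\hat q'')$. Their product is $\infty$, unless both are the same
  world $(\tH_v,0)$. In that case the product is $(\tH_v,0)$, and
  $v\in\Acc_{q'}\cap\Acc_{q''}\subseteq\Acc_q$. So $m'\circ m''\in V(q)$.
\item For $H_q$, let $m\circ(\tk,0)\in V(q)$. We must show that this world
  satisfies $\E\hat q$. It is either $\infty$, or $(\tk,v)$ with
  $v\in\Acc_q$. In both cases it lies above an element of
  $K\cap V(\hat q)$, namely $\infty$ or $(\tH_v,0)$.
\end{itemize}

By Lemma~\ref{lem:box}, all members of $\Pi$ are true. So the world
$(\tk,v)$ satisfies $(\Pi,k,x^v)^*$. If the sequent holds, then
$(\tk,v)\in V(q)$, which means that $v\in\Acc_q$.
\end{proof}

Theorem~\ref{thm:undec} follows from Lemmas~\ref{lem:K}, \ref{lem:sim}
and~\ref{lem:faith}, with $x=x_1$ and $q=q_0$. Provability is recursively
enumerable, so taking $Z$ to be $\Sigma^0_1$-complete gives item~3 of
Theorem~\ref{thm:main}. Moreover, (refl), (c), weakening and promotion are
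the four rules of the exponential, and $(\E{\with})$ is interderivable with
its axiom by $\with$R and cut. Reading $\E$ as $!$, we obtain:

\begin{corollary}
In \ILL\ with the exponential $!$ and the axiom schema
${!A}\with{!B}\lo{!(A\with B)}$, provability is undecidable for sequents
built from atoms, $\lo$ and~$!$.
\end{corollary}

\section{Separating the two rules and decidability}
\label{sec:dec}

We now assume that $\RR\cap\WW=\emptyset$, and prove item~2 of
Theorem~\ref{thm:main}. We first show that $\with$ can be removed from the
proofs of multiplicative sequents. We then replace the modal rules by an
infinite set of non-modal axioms. This set has a finite description, and we
show how to test a candidate description with an oracle for \MELL.

\subsection{Multiplicative theories}

Let \IMLL\ be \ILL\ restricted to formulas without $\with$ and without
modalities. A \emph{theory} $T$ is a set of sequents of \IMLL. We write
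$\Gamma\vdash_TC$ for provability in \IMLL\ with the members of $T$ as
further axioms. The \emph{implication} of an axiom $\Delta\vdash D$ is
$\Delta^*\lo D$. An induction on proofs gives the \emph{deduction
property}: if $\Gamma\vdash_TC$, then \IMLL\ proves
$\Gamma,I_1,\dots,I_r\vdash C$, with one implication $I_l$ for each use of
an axiom of $T$.

The \emph{Lindenbaum frame} of $T$ has as worlds the formulas modulo
equivalence, with $e=\one$, with $\otimes$ as product, and with $m\geq n$
iff $m\vdash_Tn$. With $V(p)=\up p$, an induction shows that
$\ext{A}=\up A$ for every formula of \IMLL. So a sequent of \IMLL\ holds
under this valuation iff it is provable from $T$.

By \emph{deducibility} we mean the problem whether $\Gamma\vdash_TC$, given
a finite theory and a sequent. We use the following known results.
\begin{itemize}
\item Deducibility reduces to provability in intuitionistic \MELL, by
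  adding $!I$ to the antecedent for the implication $I$ of each
  axiom~\cite{LMSS}. That problem reduces to reachability in branching
  vector addition systems (\cite{dGGS}; see \cite[Section~4.1]{LS} for the
  language with units), which is decidable~\cite{BLS}.
\item Reachability in Petri nets is a special case of
  deducibility~\cite{Kanovich95}, and it is
  Ackermann-hard~\cite{CO,Leroux}.
\item Provability in \IMLL\ is NP-hard~\cite{Kanovich92}.
\end{itemize}
The lower bounds in items~1 and~2 of Theorem~\ref{thm:main} thus follow from
the next lemma.

\begin{lemma}\label{lem:hard}
Let $T$ be a finite theory with implications $I_1,\dots,I_r$, and let
$\Gamma\vdash C$ be a sequent of \IMLL. Suppose that $\bot$ occurs in
neither, and that $s\in\RR$ or $r=0$. Then $\Gamma\vdash_TC$ iff
$\LL(\RR,\WW)$ proves
\[
\Gamma,\ \E_sI_1,\ \E_sI_1\lo\one,\ \dots,\ \E_sI_r,\ \E_sI_r\lo\one\vdash C.
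\]
\end{lemma}
\begin{proof}
Suppose that $\Gamma\vdash_TC$. By the deduction property and (refl), $C$
is provable from $\Gamma$ and some number, possibly zero, of copies of each
$\E_sI_l$. By $\one$L and $\lo$L, we add the pair $\E_sI_l,\E_sI_l\lo\one$.
We then contract the copies of $\E_sI_l$ to one.

Conversely, take the Lindenbaum frame of $T$, with $V(p)=\up p$ for
$p\neq\bot$, and the model based on $K=\{e\}$. It is an $(\Ag,\Ag)$-model
by Lemma~\ref{lem:K}. Each $\E_sI_l$ is true by promotion, and each
$\E_sI_l\lo\one$ by weakening. So if the displayed sequent is provable,
then $\Gamma\vdash C$ holds, and $\Gamma\vdash_TC$.
\end{proof}

The rule $({\sim}\mathrm{nec})$ will require one more fact. Its proof is a
metavaluation in the style of Meyer~\cite{Meyer}.

\begin{lemma}\label{lem:firm}
Suppose that the antecedent of every axiom of $T$ has an atom among its
members. If $\vdash_TA\otimes B$, then $\vdash_TA$ and $\vdash_TB$.
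\end{lemma}
\begin{proof}
Define the \emph{firm} formulas by induction. The unit is firm, and no atom
is. A tensor is firm iff both its factors are. The formula $A\lo B$ is firm
iff $\vdash_TA\lo B$, and $B$ is firm if $A$ is. Every firm formula is
provable from $T$. We show by induction on proofs that if $\Gamma\vdash_TC$
and all members of $\Gamma$ are firm, then $C$ is firm. For the axioms of
$T$, the hypothesis fails. For $\lo$R, we get $\vdash_TA\lo B$ by cutting
away the members of $\Gamma$, and the other requirement is the induction
hypothesis. The remaining rules are immediate. So a provable tensor is
firm, and its factors are provable.
\end{proof}

\subsection{Removing the additive conjunction}

Let $\LL_0$ be the calculus $\LL(\RR,\emptyset)$ with all formulas in proofs
required to be multiplicative.

\begin{lemma}\label{lem:cons}
If $\RR\cap\WW=\emptyset$, then a multiplicative sequent is provable in
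$\LL(\RR,\WW)$ iff it is provable in $\LL_0$.
\end{lemma}
\begin{proof}
One direction is trivial. For the other, $\vdash$ will denote provability
in $\LL_0$. Let $Q$ be the set of multiplicative formulas modulo
equivalence in $\LL_0$. By (re), each $\E_a$ is an operation on $Q$. Take
as worlds the finite non-empty subsets of $Q$, with $e=\{\one\}$ and
$m\circ n=\{A\otimes B\mid A\in m,\ B\in n\}$. Let $m\geq n$ iff for every
$B\in n$ there is $A\in m$ with $A\vdash B$. This is a frame, and
$\up m\cap\up n=\up(m\cup n)$. Put $\E_an=\{\E_aB\mid B\in n\}$,
$V(p)=\up\{p\}$, and
\[
N_a(m)=\{\up n\mid m\geq\E_an,\text{ and $n$ is a singleton if }a\in\RR\}.
\]

This is an $(\RR,\WW)$-model. Heredity is clear. If $e\in\up n$, then the
members of $n$ are theorems, so $\E_an\geq\{\bot\}$. This gives
\eqref{c:nec}. Conditions \eqref{c:refl} and \eqref{c:tensor} follow from
$\E_an\geq n$ and $\E_an\circ\E_an'\geq\E_a(n\circ n')$, since a product of
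singletons is a singleton. For $a\in\RR$, the inequality
$\{\E_aB\}\geq\{\E_aB\}\circ\{\E_aB\}$ gives \eqref{c:c}. For $a\in\WW$, we
have $a\notin\RR$, so unions of worlds are allowed in the definition of
$N_a$. This gives \eqref{c:with}.

We show by induction that $\ext{A}=\up\{A\}$ for every multiplicative $A$.
Atoms, $\one$ and $\otimes$ are immediate. Next, $m\models A\lo B$ iff
$m\circ\{A\}\geq\{B\}$, iff $D\otimes A\vdash B$ for some $D\in m$, iff
$m\geq\{A\lo B\}$. If $m\geq\{\E_aA\}$, then $m\models\E_aA$ by definition.
Conversely, let $\up\{A\}=\up n$ and $m\geq\E_an$. Since $n\geq\{A\}$, some
$B\in n$ satisfies $B\vdash A$. Since $\{A\}\geq n$, also $A\vdash B$. So
$A\in n$, and $m\geq\{\E_aA\}$.

If $\LL(\RR,\WW)$ proves a multiplicative sequent $\Gamma\vdash C$, then
$\up\{\Gamma^*\}\subseteq\up\{C\}$ by soundness. So $\LL_0$ proves it.
\end{proof}

\subsection{Removing the modal rules}
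\label{sec:guess}

Fix a multiplicative sequent $\sigma$. Let $B_1,\dots,B_d$ be the formulas
$B$ such that $\E_aB$ is a subformula of $\sigma$ for some $a$. A formula is
\emph{adapted} if it is built by $\otimes$ and $\lo$ from $\one$, atoms, and
the formulas $\E_aB_i$. The formulas of $\sigma$ and the $B_i$ are adapted.
By regarding each $\E_aB_i$ as a new atom, we also read adapted formulas as
formulas of \IMLL. For $u\in\Nat^d$, let $B^u$ be the tensor of $u_i$ copies
of each $B_i$. Let $\Delta_a^u$ be the multiset of $u_i$ copies of each
$\E_aB_i$.

\begin{definition}
A \emph{guess} $\gamma$ consists of sets
$S_1,\dots,S_d\subseteq\Nat^d\setminus\{0\}$ and $J\subseteq\{1,\dots,d\}$.
Its theory $T_\gamma$ has the following axioms, for all $a$, $i$ and $j$:
\[
\begin{array}{lll}
\mathrm{(A1)}&\E_aB_i\vdash B_i;&\\
\mathrm{(A2)}&\Delta_a^u\vdash\E_aB_j,&\text{if }u\in S_j;\\
\mathrm{(A3)}&\Delta_a^u\vdash\bot,&\text{if $u\neq0$ and $u_l=0$ for all $l\notin J$};\\
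\mathrm{(A4)}&\E_aB_i\vdash\E_aB_i\otimes\E_aB_i,&\text{if }a\in\RR.
\end{array}
\]
The guess is \emph{closed} if
\begin{enumerate}
\item[$\mathrm{(C1)}$] $u\in S_j$ whenever $u\neq0$ and $B^u$ is equivalent
  to $B_j$ in $T_\gamma$;
\item[$\mathrm{(C2)}$] $i\in J$ whenever $\vdash_{T_\gamma}B_i$.
\end{enumerate}
In the \emph{true guess} $\gamma_0$, the set $S_j$ consists of the $u\neq0$
such that $B^u$ is equivalent to $B_j$ in $\LL_0$, and $J$ consists of the
$i$ such that $\LL_0$ proves $\vdash B_i$.
\end{definition}

\begin{lemma}\label{lem:guess}
Let $\tau$ be a sequent of adapted formulas.
\begin{enumerate}
\item If $\tau$ is provable from $T_{\gamma_0}$, then it is provable in
  $\LL_0$. Hence $\gamma_0$ is closed.
\item If $\tau$ is provable in $\LL_0$ and $\gamma$ is closed, then $\tau$
  is provable from $T_\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We prove the axioms in $\LL_0$. For (A1) and (A4), use (refl) and (c).
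For $u\neq0$, the rule $(\E{\otimes})$ gives $\Delta_a^u\vdash\E_a(B^u)$.
Then (A2) follows by (re) and cut, and (A3) by $\otimes$R,
$({\sim}\mathrm{nec})$ and cut.

2. Take the Lindenbaum frame of $T_\gamma$ on the adapted formulas. Let
$V(p)=\up p$ for the original atoms, and
\[
N_a(m)=\{\up B^u\mid u\neq0\text{ and }m\geq(\Delta_a^u)^*\}.
\]
These functions are hereditary. Condition \eqref{c:refl} follows from (A1),
and \eqref{c:tensor} by adding vectors. Condition \eqref{c:c} follows from
(A4), with $n=(\Delta_a^u)^*$. For \eqref{c:nec}, suppose that $u\neq0$,
$m\geq(\Delta_a^u)^*$ and $e\in\up B^u$. By Lemma~\ref{lem:firm} and (C2),
every $i$ with $u_i>0$ belongs to $J$. So $m\in V(\bot)$ by (A3). We thus
have an $(\RR,\emptyset)$-model.

We show that $\ext{A}=\up A$ for every adapted $A$, by induction on $A$ as
a modal formula. The only new case is $A=\E_aB_j$, where
$\ext{B_j}=\up B_j$ by the induction hypothesis. If $m\geq\E_aB_j$, then
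$u=\eps_j$ shows that $m\models\E_aB_j$. Conversely, let
$\up B_j=\up B^u$ with $u\neq0$ and $m\geq(\Delta_a^u)^*$. Then $u\in S_j$
by (C1), and $m\geq\E_aB_j$ by (A2). The claim now follows by soundness.
\end{proof}

\subsection{Semilinear certificates}

A subset of $\Nat^d$ is \emph{linear} if it has the form
$b+\Nat w_1+\dots+\Nat w_r$ with $b,w_l\in\Nat^d$. It is \emph{semilinear}
if it is a finite union of linear sets. The semilinear sets are effectively
the sets definable in Presburger arithmetic~\cite{GS}. Eilenberg and
Sch\"utzenberger~\cite{ES} proved that every congruence of the monoid
$\Nat^d$ is a semilinear subset of $\Nat^{2d}$. We borrow from the study of
bisimilarity~\cite{Jancar} the idea of using their theorem as a source of
finite certificates. A guess is semilinear if all its $S_j$ are.

\begin{lemma}\label{lem:semi}
The true guess is semilinear.
\end{lemma}
\begin{proof}
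Let $u\sim v$ iff $B^u$ and $B^v$ are equivalent in $\LL_0$. This is a
congruence of $\Nat^d$, hence definable in Presburger arithmetic. So is
$S_j=\{u\neq0\mid u\sim\eps_j\}$.
\end{proof}

This step uses the non-normality of the modalities. The premises of (re)
ask for an equivalence, and so (A2) is governed by a congruence.

\begin{lemma}\label{lem:finite}
From a semilinear guess $\gamma$, one can compute a finite theory, with
further atoms, that proves the same adapted sequents as $T_\gamma$.
\end{lemma}
\begin{proof}
The axioms (A2) and (A3) form finitely many families
$\{\Delta_a^u\vdash D\mid u\in U\}$ with $U=b+\Nat w_1+\dots+\Nat w_r$.
Replace each family by the axioms
\[
\Delta_a^b\vdash z,\qquad z,\Delta_a^{w_l}\vdash z\quad(1\leq l\leq r),
\qquad z\vdash D,
\]
with its own new atom $z$. The old axioms follow by cut. Conversely, the
new axioms hold in the Lindenbaum frame of $T_\gamma$ if we extend its
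valuation by $V(z)=\bigcup_{u\in U}\up(\Delta_a^u)^*$. So they have no new
adapted consequences.
\end{proof}

Condition (C1) concerns infinitely many vectors, and two sequents that share
the same vector. The next lemma reduces it to finitely many queries.

\begin{lemma}\label{lem:test}
Given a finite theory $T$, formulas $B_1,\dots,B_d,D$ of \IMLL, and a
semilinear set $U\subseteq\Nat^d$, one can decide with an oracle for
deducibility whether some $u\in U$ satisfies both $D\vdash_TB^u$ and
$B^u\vdash_TD$.
\end{lemma}
\begin{proof}
We may assume that $U=b+\Nat w_1+\dots+\Nat w_r$. Take a disjoint copy of
the atoms, and write $\bar A$ and $\bar T$ for the copies of $A$ and $T$.
Let $y,z$ be two more atoms. The theory $T^+$ consists of $T$, $\bar T$,
and
\[
y,B^b\vdash z\otimes\bar B^b,\qquad
z,B^{w_l}\vdash z\otimes\bar B^{w_l}\quad(1\leq l\leq r).
\]
We claim that a suitable $u$ exists iff $y,D\vdash_{T^+}z\otimes\bar D$.
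For $u\in U$ we have $y,B^u\vdash_{T^+}z\otimes\bar B^u$, which gives the
implication from left to right.

For the converse, let $Q$ be the Lindenbaum frame of $T$, and consider the
monoid $Q\times Q\times\Nat^2$. Let $m\geq n$ iff a finite chain of steps
leads from $m$ to $n$. A step has one of the following forms:
\begin{align*}
(A,A',c)&\longrightarrow(C,C',c)
  &&\text{if }A\vdash_TC\text{ and }A'\vdash_TC',\\
(A\otimes B^b,A',c+\eps_1)&\longrightarrow(A,A'\otimes B^b,c+\eps_2),\\
(A\otimes B^{w_l},A',c+\eps_2)&\longrightarrow(A,A'\otimes B^{w_l},c+\eps_2).
\end{align*}
Steps are preserved by multiplication, so this is a frame. They also
preserve the sum of the entries of the third component. Hence a chain that
ends in a world $(C,C',0)$ has only steps of the first form. Put
\begin{align*}
V(p)&=\up(p,\one,0),&V(y)&=\up(\one,\one,\eps_1),\\
V(\bar p)&=\up(\one,p,0),&V(z)&=\up(\one,\one,\eps_2).
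\end{align*}
For every formula $A$ in the original atoms, induction gives
$\ext{A}=\up(A,\one,0)$ and, symmetrically, $\ext{\bar A}=\up(\one,A,0)$.
In the case of implication, $(C,C',c)\models A_1\lo A_2$ iff
$(C\otimes A_1,C',c)\geq(A_2,\one,0)$, iff $c=0$, $C\vdash_TA_1\lo A_2$ and
$C'\vdash_T\one$. It follows that all axioms of $T^+$ hold.

Suppose that $y,D\vdash_{T^+}z\otimes\bar D$. Then a chain leads from
$(D,\one,\eps_1)$ to $(\one,D,\eps_2)$. By induction along the chain, each
of its worlds is
\begin{itemize}
\item either $(A,A',\eps_1)$, with $D\vdash_TA$ and $\one\vdash_TA'$;
\item or $(A,A',\eps_2)$, with $D\vdash_TA\otimes B^u$ and
  $B^u\vdash_TA'$ for some $u\in U$.
\end{itemize}
Indeed, a step of the first form preserves each case. A step of the second
form passes from the first case to the second, with $u=b$. A step of the
third form replaces $u$ by $u+w_l$. The last world gives the required $u$.
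\end{proof}

\begin{theorem}\label{thm:dec}
If $\RR\cap\WW=\emptyset$, then provability of multiplicative sequents in
$\LL(\RR,\WW)$ is Turing reducible to deducibility.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cons}, we may work in $\LL_0$. By Lemmas~\ref{lem:guess}
and~\ref{lem:semi}, the sequent $\sigma$ is unprovable iff there is a closed
semilinear guess $\gamma$ such that $\sigma$ is not provable from
$T_\gamma$. Given a semilinear guess, we can test this with the oracle.
Replace $T_\gamma$ by the finite theory of Lemma~\ref{lem:finite}. Then (C2)
and the unprovability of $\sigma$ take $d+1$ queries. For (C1), apply
Lemma~\ref{lem:test} for each $j$, with $D=B_j$ and
$U=\Nat^d\setminus(S_j\cup\{0\})$. We now search in parallel for a proof of
$\sigma$ and for such a guess. Exactly one of the searches succeeds.
\end{proof}

Together with Lemma~\ref{lem:hard}, this proves item~2 of
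Theorem~\ref{thm:main}.

\section{Agency without reuse and NP-completeness}
\label{sec:np}

Let now $\RR=\emptyset$. We first show that the principles of agency create
no new equivalences between multiplicative formulas. The argument is a
variant of the count invariant of categorial logic~\cite{vB}. Define the
\emph{weight} of a formula by $w(p)=w(\one)=0$ and
\begin{gather*}
w(A\otimes B)=w(A)+w(B),\qquad w(A\lo B)=w(B)-w(A),\\
w(\E_aA)=1+\max(w(A),0).
\end{gather*}
The \emph{slack} of $\Gamma\vdash C$ is $w(\Gamma^*)-w(C)$. It is at most
the size of the sequent.

\begin{lemma}\label{lem:slack}
Let $\RR=\emptyset$. A sequent provable in $\LL_0$ has non-negative slack.
If its slack is zero, it has a proof whose only modal rule is
$(\mathrm{re})$. In particular, equivalent formulas have the same weight,
and their equivalence needs no other modal rule.
\end{lemma}
\begin{proof}
By induction on proofs. For the rules of \ILL\ that occur in $\LL_0$, the
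slack of the conclusion is the sum of the slacks of the premises. The
premises of (re) have opposite slacks. So both are zero, and so is the slack
of the conclusion. The other three rules have conclusions of positive slack,
because $w(\E_aA)>w(A)$, \ $w(\E_aA)>0$, \ and
$w(\E_aA)+w(\E_aB)>w(\E_a(A\otimes B))$.
\end{proof}

\begin{theorem}
Provability of multiplicative sequents in $\LL(\emptyset,\WW)$ is
NP-complete.
\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:hard} with $r=0$. For membership, we
work in $\LL_0$ by Lemma~\ref{lem:cons}. Let $\sigma$ have size $n$, and
keep the notations of Section~\ref{sec:guess}. Recall that a cut-free proof
in \IMLL\ has size polynomial in its conclusion.

\emph{1. Equivalences.} For an equivalence relation on $\{1,\dots,d\}$, to
work \emph{modulo} the relation is to identify the atoms $\E_aB_i$ and
$\E_aB_j$ for all $a$ and all related $i,j$. Let $\approx_0$ be equality.
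Let $i\approx_{t+1}j$ iff $B_i$ and $B_j$ are equivalent in \IMLL\ modulo
$\approx_t$. These relations increase, and reach a limit $\approx$. Each
pair $i\approx j$ is certified by two cut-free proofs modulo the pairs of
earlier stages. Such certificates are sound for $\LL_0$, by (re).

On the Lindenbaum frame of \IMLL\ modulo $\approx$, let
$N_a(m)=\{\up B_i\mid m\geq\E_aB_i\}$. Since $\up B_i=\up B_j$ implies
$i\approx j$, the induction of Lemma~\ref{lem:guess} gives
$\ext{A}=\up A$ for all adapted $A$. The rule (re) is sound in every model.
By Lemma~\ref{lem:slack}, adapted formulas that are equivalent in $\LL_0$
are therefore equivalent in \IMLL\ modulo $\approx$. In the true guess, a
fact $u\in S_j$ is thus certified by two cut-free proofs modulo $\approx$,
and $\eps_i\in S_j$ iff $i\approx j$.

\emph{2. The axioms used.} Suppose that $\sigma$ is provable. By
Lemma~\ref{lem:guess}, it has a proof from $T_{\gamma_0}$. As slack is
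additive along the rules of \IMLL, the slacks of the axioms used, counted
with multiplicity, add up to at most $n$. An axiom (A1) has slack at
least~$1$, and an axiom (A3) has slack at least $|u|$. An axiom (A2) has
slack at least $|u|-1$, because $w(B_j)=w(B^u)$. If $|u|=1$, it is an
identity modulo $\approx$. So, modulo $\approx$, the proof uses at most $n$
axioms, each with $|u|\leq n+1$. By the deduction property, it can be
replaced by the list of these axioms and one cut-free proof, both of
polynomial size.

\emph{3. The certificate.} It remains to certify the facts $i\in J$ on which
the axioms (A3) rely. Apply steps~1 and~2 to the sequent $\vdash B_i$ in
place of $\sigma$. The facts of this kind that it needs in turn concern
proper subformulas of $B_i$, which are among $B_1,\dots,B_d$. So we treat
each $B_i$ at most once, in order of size. The whole certificate has
polynomial size, and it is checked in polynomial time. Any certificate that
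passes the check yields a proof in $\LL_0$, by Lemma~\ref{lem:guess}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Application: reuse of artefacts}
\label{sec:app}

The interaction of the two rules can be seen in a small example. A machine
$s$ accepts a coin $k$. In return, it opens an unlimited supply either of
tea $p$ or of coffee $q$. Let $\Pi=\Pi(k\lo\E_sp,\ k\lo\E_sq)$, and suppose
that $s\in\RR\cap\WW$. By Lemma~\ref{lem:box}, both $\Pi,k\vdash\E_sp$ and
$\Pi,k\vdash\E_sq$ are provable. The derived rule of the introduction then
gives
\[
\Pi,k\vdash p\otimes q ,
\]
so that one coin buys both drinks.

This sequent has no proof without $\with$, and in particular no cut-free
proof. To see this, take five worlds $e,h_1,h_2,c,\infty$, ordered by
$\infty\geq c\geq h_i\geq e$ for $i=1,2$. Let $h_i\circ h_i=h_i$, and let
every other product of two worlds different from $e$ be $\infty$. Consider
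a model based on $K=\{e,h_1,h_2,\infty\}$ with $V(k)=\up c$,
$V(p)=\up h_1$ and $V(q)=\up h_2$. It is an $(\Ag,\emptyset)$-model, and the
members of $\Pi$ are true in it by Lemma~\ref{lem:box}. But
$\ext{p\otimes q}=\{\infty\}$, so the sequent fails at $c$.

Theorem~\ref{thm:main} indicates what must be given up to have both
unlimited reuse and a decision procedure. Describing artefacts without
$\with$ is not enough. By Theorem~\ref{thm:undec}, there is then one fixed
toolbox for which we cannot decide whether a given quantity of raw material
achieves the goal. It is enough to withdraw, in addition, the rule
$(\E{\with})$ from the reusable artefacts. The other agents may keep it.

\section{Conclusion}

We showed that the rule of reuse makes the resource-sensitive logic of
bringing-it-about undecidable on implicational sequents with one modality.
The proof needs only success, contraction and additive combination, and it
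still applies when the modality is strengthened to an exponential. We also
classified provability of multiplicative sequents for every distribution of
the last two principles among the agents.

Two questions remain open. Our sequents have modal depth two, and we do not
know whether multiplicative sequents of modal depth one are decidable when
an agent has both rules. Also, the procedure of Section~\ref{sec:dec} is an
enumeration. It gives no upper bound on complexity to match the
Ackermannian lower bound.

\end{document}
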